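# Sharp Sample Size Thresholds for the Randomized Linear Program in Network Revenue Management with No-Shows

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized linear program bounds the optimal expected profit in network revenue management with no-shows. The bound is at least as tight as the deterministic linear programming bound, and it is asymptotically tight when capacities and demand grow by a common factor $\kappa$. These facts concern an exact expectation over the show-ups, whereas the program that is actually solved uses $L$ show-up samples. We ask how large $L$ has to be. We consider a fixed network in which show-up probabilities lie strictly between zero and one and expected denial penalties exceed fares, and we expand the expected value of the sampled program uniformly in $\kappa$ and $L$. Suppose that some optimal solution of the deterministic program accepts a product only in part. With independent samples, the sampled bound is then not asymptotically tight for any fixed $L$, and it overtakes the deterministic bound at a sharp threshold that is linear in $\kappa$. If the deterministic program is also nondegenerate, Latin hypercube samples have a smaller threshold, which we give explicitly. When $L/\kappa$ has a positive limit below this threshold and the stratification is exact, these samples change neither the optimal value nor the bid prices, with probability tending to one. In contrast, if all requests for a product share one decision variable, then a bounded number of independent samples beats the deterministic bound for large $\kappa$. Two samples suffice when the deterministic solution is unique.

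**Keywords:** Network revenue management, overbooking, no-shows, sample average approximation, phase transition.

## Introduction

Airlines sell more reservations than they have seats, because some customers never arrive. On a network, the resulting control problem is too large to solve, so policies are judged against upper bounds on the optimal expected profit. The standard bound comes from a deterministic linear program that replaces demand and show-ups by their means. Kunnumkal, Talluri and Topaloglu (2012) improve it with a randomized linear program, in which the airline sees the demand in advance but remains uncertain about the show-ups. They prove that the new bound is at least as tight as the deterministic one and that it is asymptotically tight. To compute it, they replace the expectation over the show-ups by an average over $L$ samples, and they choose $L$ by experiment.

In this paper, we ask how many samples are needed for those guarantees to survive. The difficulty is that the sampled program has one acceptance variable for each request, so it can favor the customers who happen to be absent in many samples. With on the order of $\kappa$ requests, this selection is worth on the order of $\kappa/\sqrt L$. The improvement over the deterministic bound is only of order $\sqrt\kappa$. The two effects balance when $L$ is proportional to $\kappa$, and in this regime the usual fixed-dimension theory of sample average approximation does not apply. The regime is a natural one: the original experiments use 200 samples for 360 booking periods.

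Our contributions are as follows. Throughout, the network is fixed, show-up probabilities lie in $(0,1)$, and expected denial penalties exceed fares. 1) We expand the expected value of the sampled program, with an error bound that holds for all $\kappa$ and $L$. The expansion covers independent and Latin hypercube samples and needs no nondegeneracy. 2) Suppose that the deterministic program has an optimal solution that accepts some product in part. We show that independent samples give a worse bound than the deterministic program until $L/\kappa$ crosses a positive constant, and that no fixed $L$ gives an asymptotically tight bound. 3) If the deterministic program is also nondegenerate, we express the threshold for Latin hypercube samples in terms of its optimal basis. For positive limits of $L/\kappa$ below this threshold, and with exact stratification, we show that with high probability the program cancels the show-up noise in all samples at once. 4) We show that pooling the acceptance variables keeps the bound valid and, in the setting of 2), reduces the required number of samples from order $\kappa$ to a constant.

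## 1 Related work

The deterministic linear program with no-shows is due to Bertsimas and Popescu (2003), and Erdelyi and Topaloglu (2009) prove that it gives an upper bound. Kunnumkal et al. (2012) build on the method of Talluri and van Ryzin (1999), which samples only the demand. Their theorems concern the exact expectation, so our results do not contradict them. Later work studies policies. Dai, Kleywegt and Xiao (2019) obtain a square-root loss on networks, and Freund and Zhao (2023) obtain a bounded loss on a single leg. We know of no earlier analysis of the number of show-up samples.

Sample average approximation is optimistically biased, and the bias decreases with the sample size (Mak, Morton and Wood, 1999). Shapiro (1991) gives its asymptotics in fixed dimension. Freimer, Linderoth and Thomas (2012) study the reduction of the bias by Latin hypercube sampling. In high dimension, Feldman (2016) constructs convex problems that need a number of samples linear in the dimension, and Gupta and Rusmevichientong (2021) correct in-sample bias for linear programs with uncertain objectives. These results do not determine the bias of a network recourse problem to the accuracy needed for a comparison with the deterministic bound.

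The closest phenomenon that we know is the feasibility transition for expected shortfall portfolios, which Ciliberti, Kondor and Mézard (2007) locate with the nonrigorous replica method. Their phase boundary is the counterpart of our function $\Delta(\cdot,0)$. Donoho and Tanner (2010) establish related transitions for randomly projected cubes.

Our tools come from high-dimensional probability. We use the comparison inequality of Gordon (1985) in the manner of Thrampoulidis, Oymak and Hassibi (2015). Its application to a sum of independent bilinear forms appears in Dhifallah and Lu (2021) and Akhtiamov et al. (2024). We pass from Bernoulli to normal variables by the Lindeberg method; see Chatterjee (2006), Oymak and Tropp (2018) and Han and Shen (2023). The separation of large and small coordinates in Appendix B is also borrowed from Oymak and Tropp. The additional difficulty here is that the effect we seek is of lower order than the profit. We therefore have to control the mean decisions exactly, near the optimal faces of a possibly degenerate linear program.

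Section 2 defines the sampled program, and Section 3 states the expansion. Sections 4 and 5 derive the thresholds for independent and Latin hypercube samples. Section 6 analyzes the pooled program. The two longer proofs are in the appendices.

## 2 Problem Formulation

We use the model of Kunnumkal et al. (2012). There are $m$ legs with capacity vector $c\ge0$, and $n$ products. The incidence matrix $A=(a_{ij})$ has zero-one entries and columns $a_j$. Product $j$ has fare $f_j>0$, denial penalty $\theta_j$ and show-up probability $q_j\in(0,1)$. Show-up probabilities that depend on the booking time are covered by splitting a product into copies. We let
$$\sigma_j=\sqrt{q_j(1-q_j)},\qquad \Theta=\max_j\theta_j,\qquad \omega=\max_j\frac{f_j}{q_j\theta_j},$$
and we assume that $\omega<1$, so that selling a reservation in order to deny it is unprofitable.

In the problem of scale $\kappa$, the capacities are $\kappa c$ and there are $\kappa\tau$ independent periods. Period $t$ brings at most one request, which is for product $j$ with probability $p_{j\lceil t/\kappa\rceil}$. The vector $D$ of total demands is thus a sum of $\kappa$ independent and identically distributed bounded vectors. We write its mean as $\kappa\lambda$ and its covariance as $\kappa\Sigma$, and we assume that every $\lambda_j>0$.

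We use $C$ for constants that may change from line to line but do not depend on $\kappa$ or $L$. The Euclidean norm is $|\cdot|$, the coordinatewise product is $\circ$, and $\mathbf 1$ is a vector of ones.

If $v_j$ reservations for product $j$ show up, then the relaxed denial cost is
$$\Pi(v)=\min\{\theta\cdot e:\ A(v-e)\le\kappa c,\ 0\le e\le v\}.$$
Let $s^l_{jr}\in\{0,1\}$ indicate whether request $r$ for product $j$ shows up in sample $l$. The sampled randomized linear program is
$$Z=\max_{y_j\in[0,1]^{D_j}}\ \sum_j f_j\,\mathbf 1\cdot y_j-\frac1L\sum_{l=1}^L\Pi\Big(\big(\textstyle\sum_r s^l_{jr}y_{jr}\big)_j\Big).\tag{1}$$
This is problem (18)–(23) of Kunnumkal et al. (2012), without the variables that are forced to be zero. Its bid prices are the dual variables of the capacity constraints, summed over the samples. Replacing the average over $l$ by an expectation over the show-ups, and then averaging over $D$, gives the exact bound $z^\kappa_{RLP}$. Replacing every $s^l_{jr}$ by $q_j$ gives their partially randomized linear program.

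We consider two sampling schemes. Under *independent sampling* (MC), all $s^l_{jr}$ are independent Bernoulli variables with means $q_j$. Under *Latin hypercube sampling* (LH), each request independently shows up in $\lfloor q_jL\rfloor$ or $\lceil q_jL\rceil$ uniformly chosen samples, and the expected number of these samples is $q_jL$. We write $z_{MC}(\kappa,L)$ and $z_{LH}(\kappa,L)$ for $\mathbb EZ$. Averaging (1) over several demand samples reduces the variance but does not change these expectations.

Since $\omega<1$, the deterministic linear program never denies boarding. Its value is $\kappa z_{DLP}$, where
$$z_{DLP}=\max\Big\{\sum_j\lambda_jf_jx_j:\ \sum_ja_j\lambda_jq_jx_j\le c,\ x\in[0,1]^n\Big\}.\tag{2}$$
The optimal expected profit $V^\kappa$ satisfies $V^\kappa\le z^\kappa_{RLP}\le\kappa z_{DLP}$ (Kunnumkal et al., 2012). We call product $j$ *marginal* if $0<x_j<1$ in some optimal solution of (2).

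By duality, $\Pi(v)=\max_{(u,\rho)\in\mathcal W}\{u\cdot v-\kappa c\cdot\rho\}$ for $v\ge0$, where
$$\mathcal W=\{w=(u,\rho):\ 0\le u\le\theta,\ u\le A^\top\rho,\ 0\le\rho\le\Theta\mathbf 1\}.$$
Let $\mathcal X=[0,1]^n$ and define
$$\Lambda_0(w)=c\cdot\rho,\qquad\Lambda_j(w)=f_j-q_ju_j,\qquad\Lambda(x,w)=\Lambda_0(w)+\sum_j\lambda_jx_j\Lambda_j(w).$$
Then $z_{DLP}$ is the saddle value of $\Lambda$ on $\mathcal X\times\mathcal W$. We denote the optimal sets of the two players by $\mathcal X^*$ and $\mathcal W^*$, so that $\mathcal X^*$ is the optimal set of (2). Letting $\bar w$ be the average of $w^1,\dots,w^L$, we also have
$$Z=\max_y\min_{w^1,\dots,w^L\in\mathcal W}\ \kappa\Lambda_0(\bar w)+\sum_j\Lambda_j(\bar w)\,\mathbf 1\cdot y_j-\frac1L\sum_{j,l,r}u^l_j(s^l_{jr}-q_j)y_{jr}.\tag{3}$$
We use the following facts repeatedly.

**Lemma 1** *1) If product $j$ is marginal, then $u_j=f_j/q_j$ for all $w\in\mathcal W^*$.*

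*2) There exists $w^*\in\mathcal W^*$ such that $tw^*\in\mathcal W$ for $0\le t\le1/\omega$. Moreover, for all $x\in\mathcal X^*$, we have $x_j\Lambda_j(w^*)=\Lambda_j(w^*)$ and $\sum_j\lambda_jq_jx_ju_j^*=c\cdot\rho^*$. The last quantity is positive if there is a marginal product.*

*3) $z_{MC}(\kappa,L)$ is nonincreasing in $L$ and converges to $z^\kappa_{RLP}$.*

**Proof** Every $x\in\mathcal X^*$ maximizes $\Lambda(\cdot,w)$ for $w\in\mathcal W^*$, which gives the first part.

For the second part, take an optimal $w$, truncate each $u_j$ at $f_j/q_j$, and truncate each $\rho_i$ at $\max_jf_j/q_j$. The result $w^*$ is feasible, and the dual objective $c\cdot\rho+\sum_j\lambda_j\Lambda_j(w)^+$ has not increased. The definition of $\omega$ gives $w^*/\omega\in\mathcal W$. Since $\Lambda_j(w^*)\ge0$, the first identity is complementary slackness. The second holds because the affine function $t\mapsto\Lambda(x,tw^*)$ is minimized at the interior point $t=1$. Positivity follows from the first part.

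The third part is standard (Mak et al., 1999). An average of $L+1$ terms is the average of its leave-one-out averages, which gives monotonicity. For fixed $\kappa$ the show-up vector takes finitely many values, so the law of large numbers gives convergence. □

## 3 An Expansion of the Sampled Bound

In this section, we describe the value of (1) through a game between a typical request and a typical sample.

For each product $j$, the first player chooses the joint law of a pair $(Y_j,h_j)$, where $Y_j\in[0,1]$ and $h_j$ is standard normal. The second player chooses the joint law of a pair $(W,g)$, where $W=(U,\rho)\in\mathcal W$ and $g$ is a standard normal vector of the same dimension. We write $\langle\cdot\rangle$ for expectations under these laws and $\|X\|=\langle X^2\rangle^{1/2}$. The choices are *admissible* if $\langle Y\rangle\in\mathcal X^*$ and $\langle W\rangle\in\mathcal W^*$.

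Let $\|U_j\|_{MC}=\|U_j\|$ and $\|U_j\|_{LH}=\|U_j-\langle U_j\rangle\|$. For a scheme $\bullet\in\{MC,LH\}$, a ratio $\delta\in(0,\infty]$ and a vector $\xi\in\mathbb R^n$, the payoff is
$$R(Y,W)=\sum_j\Big\{\xi_j\langle Y_j\rangle\Lambda_j(\langle W\rangle)+\frac{\sigma_j\lambda_j}{\sqrt\delta}\langle h_jY_j\rangle\|U_j\|_\bullet-\sigma_j\sqrt{\lambda_j}\,\|Y_j\|\langle g_jU_j\rangle\Big\}.\tag{4}$$
The first term is the effect of demand fluctuations. The second is the gain from selecting requests with favorable samples. The third is the cost of show-up uncertainty. We define
$$\gamma_\bullet(\delta,\xi)=\max_Y\min_WR(Y,W),\qquad\Gamma_\bullet(\delta)=\mathbb E\,\gamma_\bullet(\delta,\xi)\ \text{ with }\xi\sim\mathcal N(0,\Sigma),$$
where both players are restricted to admissible choices. The payoff depends on finitely many moments, which range over compact sets, so the extrema are attained. Since $R$ is uniformly Lipschitz in $\delta^{-1/2}$, the function $\Gamma_\bullet$ is continuous on $(0,\infty]$.

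The next proposition is our main tool. Its proof is in Appendix A.

**Proposition 2** *Let $M=\min\{\kappa,L\}$ and $\varepsilon=\kappa\,(\log(2M)/M)^{2/3}$. For both schemes and all $\kappa,L\ge1$,*
$$\big|z_\bullet(\kappa,L)-\kappa z_{DLP}-\sqrt\kappa\,\Gamma_\bullet(L/\kappa)\big|\le C\varepsilon.$$

If $L/\kappa$ is bounded away from zero, then the error is $O(\kappa^{1/3}\log^{2/3}\kappa)$. In particular, letting $L\to\infty$ and using Lemma 1, we obtain
$$z^\kappa_{RLP}=\kappa z_{DLP}+\sqrt\kappa\,\Gamma_{MC}(\infty)+o(\sqrt\kappa).\tag{5}$$

Our thresholds involve one scalar function. For $x\in[0,1]$, $\nu\ge0$ and a standard normal $h$, let
$$\Delta(x,\nu)=\max\Big\{\frac{\langle hY\rangle^2}{\|Y\|^2+\nu}:\ 0\le Y\le1,\ \langle Y\rangle=x\Big\},$$
with $0/0=0$. This function vanishes at $x\in\{0,1\}$ and is positive otherwise. It is at most $1/2$, because $\langle hY\rangle\le\langle h^+Y\rangle\le\|Y\|/\sqrt2$ and the same holds with $-h$ in place of $h$.

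## 4 Independent Samples

We first determine the shape of $\Gamma_{MC}$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let
$$\Gamma_0=\max_{x\in\mathcal X^*}\sum_j\sigma_j\lambda_j\frac{f_j}{q_j}\varphi(\Phi^{-1}(x_j)),\qquad\bar\delta=\sup_{x\in\mathcal X^*}\frac{\sum_j\lambda_j\Delta(x_j,0)}{\Delta(\omega,0)}.$$

**Lemma 3** *Suppose that there is a marginal product.*

*1) $\Gamma_0>0$ and $|\Gamma_{MC}(\delta)-\Gamma_0/\sqrt\delta|\le C$ for all $\delta$.*

*2) $\Gamma_{MC}(\delta)<0$ for all $\delta\in(\bar\delta,\infty]$.*

*3) $\Gamma_{MC}$ is nonincreasing. If $\delta'<\delta$ and $\Gamma_{MC}(\delta)>\Gamma_{MC}(\infty)$, then $\Gamma_{MC}(\delta')>\Gamma_{MC}(\delta)$.*

**Proof** Replacing $h_j$ by $-h_j$ if necessary, the first player may assume that $\langle h_jY_j\rangle\ge0$. If $\langle h_jY_j\rangle>0$, then product $j$ is marginal. By Lemma 1, every admissible $W$ then has $\|U_j\|\ge f_j/q_j$, with equality when $W$ is constant.

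For the first part, the first and third terms of (4) are bounded by $C(1+|\xi|)$. Given $\langle Y_j\rangle=x_j$, the largest value of $\langle h_jY_j\rangle$ is $\varphi(\Phi^{-1}(x_j))$, which is attained by the indicator of an upper tail. Hence the max-min value of the second term alone is $\Gamma_0/\sqrt\delta$.

For the second part, fix an admissible $Y$, take $w^*$ from Lemma 1, and let
$$\Omega^2=\sum_j\sigma_j^2\lambda_j(u_j^*)^2\|Y_j\|^2,\qquad g_0=\frac1\Omega\sum_j\sigma_j\sqrt{\lambda_j}\,u_j^*\|Y_j\|g_j.$$
Since $\|Y_j\|\ge\langle Y_j\rangle$, Lemma 1 shows that $\Omega$ is bounded below by a positive constant. The variable $g_0$ is standard normal. By the definition of $\Delta$, we can choose $\zeta\in[0,1/\omega]$ with $\langle\zeta\rangle=1$ and $\langle g_0\zeta\rangle=\sqrt{\Delta(\omega,0)}\,\|\zeta\|$. The response $W=\zeta w^*$ is admissible. Using $\langle h_jY_j\rangle\le\sqrt{\Delta(\langle Y_j\rangle,0)}\,\|Y_j\|$ and the Cauchy–Schwarz inequality, we get
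$$R(Y,W)\le\sum_j\xi_j\Lambda_j(w^*)+\Omega\|\zeta\|\sqrt{\Delta(\omega,0)}\Big(\sqrt{\bar\delta/\delta}-1\Big).$$
The first term does not depend on $Y$ and has mean zero. The second is bounded above by a negative constant when $\delta>\bar\delta$.

For the third part, monotonicity follows from $\langle h_jY_j\rangle\ge0$. Suppose that $\gamma_{MC}(\delta,\xi)>\gamma_{MC}(\infty,\xi)$. An optimal $Y$ at $\delta$ must then have $\langle h_jY_j\rangle>0$ for some $j$. Using the same $Y$ at $\delta'$ raises the payoff against every admissible $W$ by at least
$$(\delta'^{-1/2}-\delta^{-1/2})\,\sigma_j\lambda_j\langle h_jY_j\rangle f_j/q_j>0.$$
Under the hypothesis of the third part, this happens with positive probability. □

We can now answer our question for the sampling scheme of Kunnumkal et al. (2012).

**Proposition 4** *Suppose that there is a marginal product.*

*1) $\Gamma_{MC}$ has a unique zero $\delta_{MC}$, and $0<\delta_{MC}\le\bar\delta$. As $\kappa\to\infty$,*
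$$\min\{L:\ z_{MC}(\kappa,L)\le\kappa z_{DLP}\}=(\delta_{MC}+o(1))\,\kappa.$$

*2) If $L\to\infty$ and $L/\kappa\to0$, then $z_{MC}(\kappa,L)-\kappa z_{DLP}=(\Gamma_0+o(1))\,\kappa/\sqrt L$.*

*3) For every fixed $L$, we have $\liminf_{\kappa\to\infty}z_{MC}(\kappa,L)/V^\kappa>1$.*

**Proof** By Lemma 3 and continuity, $\Gamma_{MC}$ has exactly one zero, and it is positive to the left of this zero and negative to the right. Apply Proposition 2 with $L=\lfloor(\delta_{MC}\pm\eta)\kappa\rfloor$ for small $\eta>0$. The monotonicity in Lemma 1 then gives the first part.

For $L\le\kappa$, Proposition 2 and Lemma 3 give
$$\Big|z_{MC}(\kappa,L)-\kappa z_{DLP}-\Gamma_0\frac{\kappa}{\sqrt L}\Big|\le C\sqrt\kappa+C\kappa\Big(\frac{\log 2L}{L}\Big)^{2/3},$$
which proves the second part. It also shows that $\liminf_\kappa z_{MC}(\kappa,L)/\kappa>z_{DLP}$ for every sufficiently large fixed $L$. Monotonicity extends this inequality to every $L$, and $V^\kappa\le\kappa z_{DLP}$ gives the third part. □

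If there is no marginal product, then the second term of (4) vanishes and $\Gamma_{MC}$ is constant. Marginal products are therefore the only source of the threshold.

The bound $\bar\delta$ is easy to use. Scaling $Y$ down shows that $\Delta(\cdot,0)$ is nonincreasing on $(0,1]$, and truncating $h+1/2$ to $[0,1]$ shows that $\Delta(1/2,0)>1/3$. Hence, if $\omega\le1/2$, then $\delta_{MC}\kappa$ is at most 1.5 times the expected number of requests for marginal products.

## 5 Latin Hypercube Samples

Stratification is the natural remedy for the bias in Section 4. Suppose that every $q_jL$ is an integer. Then every request shows up in exactly a fraction $q_j$ of the samples. By Jensen's inequality, the value of (1) is at most that of the partially randomized program, and therefore $z_{LH}(\kappa,L)\le\kappa z_{DLP}$. In this section, we show that the number of samples needed to gain anything on the scale $\sqrt\kappa$ is still of order $\kappa$.

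We call (2) *nondegenerate* if it has a unique optimal solution $x^*$ and a unique vector $\mu$ of optimal dual variables for the capacity constraints. In this case, let
$$I=\{i:\mu_i>0\},\qquad B=\{j:0<x_j^*<1\},\qquad F=\{j:x^*_j=1\}.$$
By strict complementarity, $I$ is the set of binding legs, and $f_j-q_ja_j\cdot\mu$ is zero on $B$, positive on $F$ and negative elsewhere. Uniqueness of $x^*$ and $\mu$ implies that the submatrix $A_{IB}$ is square and invertible. We define
$$T=A_{IB}^{-1}A_{IF},\qquad\nu_b=\frac{\sum_{j\in F}T_{bj}^2\sigma_j^2\lambda_j}{\sigma_b^2\lambda_b},\qquad\delta_{LH}=\min_{b\in B}\lambda_b\,\Delta(x_b^*,\nu_b).\tag{6}$$
The matrix $T$ is a block of the optimal simplex tableau. The ratio $\nu_b$ measures the show-up noise that the fully accepted products pass to the marginal product $b$.

**Proposition 5** *Suppose that (2) is nondegenerate and has a marginal product. Then $\Gamma_{LH}(\delta)=0$ for $\delta\le\delta_{LH}$, and $\Gamma_{LH}(\delta)<0$ for $\delta>\delta_{LH}$. Moreover, $0<\delta_{LH}<\delta_{MC}$.*

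**Proof** For $w\in\mathcal W$, the dual objective is at least $c\cdot\rho+\sum_j\lambda_j(f_j-q_ja_j\cdot\rho)^+$, which is the dual objective of (2). Hence every $w\in\mathcal W^*$ has $\rho=\mu$ and $u_j=a_j\cdot\mu$ for $j\in B\cup F$. An admissible $W$ thus has $\rho_i=0$ for $i\notin I$ and $U_j=a_j\cdot\rho$ for $j\in B\cup F$, almost surely. In particular, $U_j=\sum_bT_{bj}U_b$ for $j\in F$.

Conversely, every sufficiently small bounded mean-zero perturbation of $(U_b)_{b\in B}$ around $(f_b/q_b)_{b\in B}$ arises from an admissible $W$. To see this, solve for $\rho$ on $I$, set $U_j=a_j\cdot\rho$ on $F$, and keep $U_j=f_j/q_j$ outside $B\cup F$. The remaining constraints have slack, because $\omega<1$ and each leg $i\in I$ is used by some $b\in B$, so that $0<\mu_i\le f_b/q_b<\Theta$.

An admissible $Y$ equals one on $F$ and zero outside $B\cup F$. Collecting the coefficients of $U_b$ in (4), we obtain
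$$R=\sum_{j\in F}\xi_j(f_j-q_ja_j\cdot\mu)+\sum_{b\in B}\sigma_b\sqrt{\lambda_b}\Big\{\sqrt{\lambda_b/\delta}\,\langle h_bY_b\rangle\|U_b\|_\bullet-\sqrt{\|Y_b\|^2+\nu_b}\,\langle\tilde g_bU_b\rangle\Big\}.\tag{7}$$
Here $\tilde g_b$ is the standard normal multiple of $\sigma_b\sqrt{\lambda_b}\|Y_b\|g_b+\sum_{j\in F}T_{bj}\sigma_j\sqrt{\lambda_j}\,g_j$. The first sum does not depend on the players and has mean zero.

Suppose that $\delta\le\delta_{LH}$, and let each $Y_b$ attain $\Delta(x_b^*,\nu_b)$ with $\langle h_bY_b\rangle>0$. Since $\langle\tilde g_bU_b\rangle\le\|U_b\|_{LH}$, every term in braces is at least
$$\sqrt{\|Y_b\|^2+\nu_b}\,\big(\|U_b\|_\bullet-\|U_b\|_{LH}\big).$$
For LH this is zero, and a constant $W$ makes all braces zero against any $Y$. Hence $\Gamma_{LH}(\delta)=0$. For MC it is bounded below by a positive constant, because $U_b$ is bounded and has mean $f_b/q_b$. Hence $\Gamma_{MC}(\delta_{LH})>0$, so that $\delta_{LH}<\delta_{MC}$.

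Now suppose that $\delta>\delta_{LH}$, and let $b$ attain the minimum in (6). Every admissible $Y$ satisfies
$$\sqrt{\lambda_b/\delta}\,\langle h_bY_b\rangle\le\sqrt{\delta_{LH}/\delta}\,\sqrt{\|Y_b\|^2+\nu_b}.$$
Perturb only $U_b$, by a small positive multiple of $\tilde g_b$ truncated symmetrically at a high level. As the level grows, $\langle\tilde g_bU_b\rangle/\|U_b\|_{LH}$ tends to one. For LH, the term for $b$ is then negative and the other terms are zero. Applying this response to an optimal $Y$ gives $\Gamma_{LH}(\delta)<0$. □

Below the threshold, the samples have no effect at all. We prove the following result in Appendix B.

**Proposition 6** *Suppose that (2) is nondegenerate and has a marginal product. Let $\kappa\to\infty$ and $L/\kappa\to\delta\in(0,\delta_{LH})$ along a sequence on which every $q_jL$ is an integer. With probability tending to one, problem (1) with Latin hypercube samples has the same value as the partially randomized program for the same demand, and its only bid price vector is $\mu$.*

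The proof constructs fractional acceptance decisions that fill every binding leg exactly to capacity in every sample. On a single leg, the two thresholds are related by a simple formula.

**Corollary 7** *Suppose that there is one leg, that every product uses it and has the same penalty $\theta$, and that (2) is nondegenerate with marginal product $b$. Then*
$$\delta_{MC}=\lambda_b\,\frac{\Delta(x_b^*,\nu_b)}{\Delta(f_b/(q_b\theta),0)}.$$

**Proof** In this case, $U_b$ can be any variable in $[0,\theta]$ with mean $f_b/q_b$, since we may set $\rho$ and all $U_j$ equal to it. For MC, the term in braces in (7) equals
$$\|U_b\|\sqrt{\|Y_b\|^2+\nu_b}\ \Bigg[\sqrt{\frac{\lambda_b}{\delta}}\frac{\langle h_bY_b\rangle}{\sqrt{\|Y_b\|^2+\nu_b}}-\frac{\langle\tilde g_bU_b\rangle}{\|U_b\|}\Bigg].$$
The factor in front lies between two positive constants. Thus $\Gamma_{MC}(\delta)$ has the sign of the max-min value of the bracket, which is $\sqrt{\delta_{LH}/\delta}-\sqrt{\Delta(f_b/(q_b\theta),0)}$. □

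For example, take a single product with $\lambda q=2c$ and $f=q\theta/2$. Then $\delta_{MC}=\lambda$, so the sampled program needs one sample for each expected request just to match the deterministic bound.

## 6 A Pooled Linear Program

Both thresholds arise because (1) can treat identical requests differently. We remove this freedom by imposing $y_{jr}=x_j$ for all $r$. The resulting program has $n$ acceptance variables and needs only the total number of show-ups for each product in each sample. Let $z_{pool}(\kappa,L)$ be its expected value under independent sampling.

**Proposition 8** *1) For all $\kappa$ and $L$,*
$$z^\kappa_{RLP}\le z_{pool}(\kappa,L)\le\min\big\{z_{MC}(\kappa,L),\ z^\kappa_{RLP}+C\sqrt{\kappa/L}\big\}.$$

*2) If there is a marginal product, then there exist $L_0$ and $\eta>0$ such that $z_{pool}(\kappa,L)\le\kappa z_{DLP}-\eta\sqrt\kappa$ for all $L\ge L_0$ and all sufficiently large $\kappa$. If, in addition, (2) has a unique optimal solution, then we can take $L_0=2$.*

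**Proof** Given $D$, the exact objective is concave and is invariant under permutations of the requests for each product. It therefore has a pooled maximizer. The expectation of a maximum is at least the maximum of the expectations, which gives the lower bound. The inequality $z_{pool}\le z_{MC}$ holds because pooling restricts (1).

Let $N^l_j=\sum_r(s^l_{jr}-q_j)$. Given $D$, consider the functions
$$N\mapsto\Pi(x\circ(q\circ D+N))-\Pi(x\circ q\circ D),\qquad x\in[0,1]^n.$$
Each is a maximum of affine functions of $N$, one for each vertex of $\mathcal W$. They therefore form a VC-subgraph class whose index is bounded independently of $\kappa$. The class has the envelope $\sum_j\theta_j|N_j|$, whose second moment is at most $C\kappa$. For such a class, the expected largest deviation between sample means and expectations is at most a constant times the root mean square of the envelope divided by $\sqrt L$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). This proves the first part. The existence of $L_0$ now follows from (5), because $\Gamma_{MC}(\infty)<0$.

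Finally, suppose that $\mathcal X^*=\{x^*\}$. The argument of Lemma 1 shows that $z_{pool}$ is nonincreasing in $L$, so we take $L=2$. Let $\Xi=|D-\kappa\lambda|+|N^1|+|N^2|$, so that $\mathbb E\Xi^2\le C\kappa$. By (3), the pooled objective differs from $\kappa\min_w\Lambda(x,w)$ by at most $C\Xi$. The function $\min_w\Lambda(\cdot,w)$ is concave and piecewise linear with unique maximizer $x^*$. Hence the pooled maximizer is within $C\Xi/\kappa$ of $x^*$.

Let $\alpha=\min\{1,1/\omega-1\}$ and $X^l=\sum_jx_j^*u_j^*N_j^l$. In (3), assign $(1+\alpha)w^*$ to the sample with the larger $X^l$ and $(1-\alpha)w^*$ to the other sample. The pooled value is then at most
$$\kappa z_{DLP}+\sum_j(D_j-\kappa\lambda_j)\Lambda_j(w^*)-\frac{X^1+X^2}2-\frac\alpha2|X^1-X^2|+\frac{C\,\Xi^2}\kappa.$$
The second and third terms have mean zero. Since $x_j^*u_j^*>0$ for a marginal product, $X^1-X^2$ has a second moment of order $\kappa$, and its fourth moment is $O(\kappa^2)$. Hölder's inequality gives $\mathbb E|X^1-X^2|\ge\sqrt\kappa/C$, which completes the proof. □

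## 7 Conclusions

When there is a marginal product, the randomized linear program needs a number of independent show-up samples proportional to demand before its bound improves on the deterministic one. Under nondegeneracy, stratification lowers the threshold but leaves it proportional to demand. Pooling the acceptance variables preserves the exact bound, makes the program smaller, and removes this dependence on demand.

Our constants depend on the network, and we have not measured by simulation how quickly the limits are approached. Our results concern bounds and bid prices. The effect of the sample size on the profit of the re-solved bid price policy remains open.

## A Appendix: Proof of Proposition 2

We prove two lemmas and then deduce the proposition. We use the bound of Hoffman (1952): the distance from a point to a nonempty polyhedron is at most a constant times the violation of its constraints, where the constant depends only on the constraint matrix.

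The first lemma moves between empirical and normal laws while prescribing the mean exactly. Its first step is a quantitative form of the law of large numbers for random sets of Artstein and Vitale (1975).

Let $\mathcal Q\subset\mathbb R^d$ be a polytope, and let $g^1,\dots,g^N$ be independent standard normal vectors in $\mathbb R^d$. A pair $(X,g)$ with $X\in\mathcal Q$ is *Gaussian* if $g$ is standard normal. It is *empirical* if it is uniform on $(x^1,g^1),\dots,(x^N,g^N)$ for some points $x^l\in\mathcal Q$. Its *profile* is the vector that lists $\langle X_k\rangle$, $\langle g_kX_k\rangle$, $\|X_k\|$ and $\|X_k-\langle X_k\rangle\|$ for all $k$. Let $\chi^2=1+\frac1N\sum_l|g^l|^2$.

**Lemma 9** *There is a random variable $\epsilon\ge0$ with $\mathbb E\epsilon\le CN^{-1/2}$ and the following property. For every pair $(X,g)$ of either kind and every $x\in\mathcal Q$, there is a pair of the other kind whose first component has mean exactly $x$, and whose profile is within $C\chi\sqrt{\epsilon+|x-\langle X\rangle|}$ of the profile of $(X,g)$.*

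**Proof** Let $\phi(x,g)=(x,\,g\circ x,\,x\circ x)$. Let $\mathcal K$ and $\mathcal K_N$ be the sets of values of $\langle\phi(X,g)\rangle$ over Gaussian and empirical pairs, and let $\epsilon$ be their Hausdorff distance. The set $\mathcal K$ is convex, since laws can be mixed, and it is compact by tightness and uniform integrability.

Let $\psi_t(g)=\max_{x\in\mathcal Q}t\cdot\phi(x,g)$. The support functions of the two sets are $\mathbb E\psi_t(g)$ and $\frac1N\sum_l\psi_t(g^l)$. We have $\psi_0=0$ and $|\psi_t(g)-\psi_{t'}(g)|\le C(1+|g|)|t-t'|$. Symmetrization and Dudley's entropy bound therefore show that the expected largest difference between the support functions over $|t|\le1$ is at most $CN^{-1/2}$. This largest difference is the Hausdorff distance between $\mathcal K$ and the convex hull of $\mathcal K_N$.

Each point of this convex hull is the mean of $\frac1N\sum_l\phi(X^l,g^l)$ for some independent random points $X^l\in\mathcal Q$. The total variance of this average is at most $C\chi^2/N$, so some realization is within $C\chi N^{-1/2}$ of its mean. Hence $\mathbb E\epsilon\le CN^{-1/2}$. Since also $\epsilon\le C\chi$, every pair can be replaced by one of the other kind with a change of at most $\epsilon$ in the mean and at most $C\chi\sqrt\epsilon$ in the profile.

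It remains to move the mean of a pair $(X,g)$ to $x$ without changing its kind. Write $X=\sum_i\alpha_iv_i$, where the $v_i$ are the vertices of $\mathcal Q$ and $\alpha$ is a probability vector that depends measurably on $X$. Let $\pi=\langle\alpha\rangle$. By Hoffman's bound, there is a probability vector $\pi'$ with $\sum_i\pi_i'v_i=x$ and $\|\pi'-\pi\|_1\le C|x-\langle X\rangle|$.

Whenever $\pi_i'<\pi_i$, remove the fraction $1-\pi_i'/\pi_i$ of $\alpha_i$. Distribute the removed mass over the other vertices in proportion to $(\pi_i'-\pi_i)^+$. The new weights have mean $\pi'$, so they define a function $X'$ of $X$ with $\langle X'\rangle=x$ and $\langle|X'-X|\rangle\le C|x-\langle X\rangle|$. Since $\mathcal Q$ is bounded, the same bound holds for $\langle|X'-X|^2\rangle$. By the Cauchy–Schwarz inequality, the profile changes by at most $C\chi\sqrt{|x-\langle X\rangle|}$. □

We state the second lemma for general data, because we use it again in Appendix B. Let $\mathcal X$ be any product of closed subintervals of $[0,1]$. Let $\mathcal W\subset\mathbb R^d$ be any polytope with $d\ge n$, whose first $n$ coordinates we call $u$, and let $\Lambda_0,\dots,\Lambda_n$ be any affine functions. These data define $\Lambda$, its saddle value $z$, the sets $\mathcal X^*$ and $\mathcal W^*$, and the function $\Gamma_\bullet$ as before. Now $Y_j$ and the entries of $y_j$ range over the $j$th interval.

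Let $G_j$ be the $L\times D_j$ matrix with entries $(s^l_{jr}-q_j)/\sigma_j$ under independent sampling. Let $P$ be the identity for MC and the orthogonal projection onto $\mathbf 1^\perp$ for LH. For $w=(w^1,\dots,w^L)\in\mathcal W^L$, we write $u_j=(u_j^1,\dots,u_j^L)$ and define
$$H_0(y,w)=\kappa\Lambda_0(\bar w)+\sum_j\Lambda_j(\bar w)\,\mathbf 1\cdot y_j,\qquad H=H_0-\frac1L\sum_j\sigma_j\,(Pu_j)\cdot G_jy_j.$$

**Lemma 10** *We have $|\mathbb E\max_y\min_wH-\kappa z-\sqrt\kappa\,\Gamma_\bullet(L/\kappa)|\le C\varepsilon$.*

**Proof** In the first two steps we condition on $D$ and use $\sum_jD_j\le\kappa\tau$.

*Step 1: Passing to normal entries.* Restrict each $y_{jr}$ to $M+1$ equally spaced points of its interval. This changes the expected value by at most $C\kappa/M$, whether the entries of the $G_j$ are the given ones or standard normal. Since $H$ is affine in $w$, we may also restrict each $w^l$ to the vertices of $\mathcal W$. For $\beta>0$, define
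$$\Psi_y=-\frac1\beta\log\sum_we^{-\beta H(y,w)},\qquad\Psi=\frac1\beta\log\sum_ye^{\beta\Psi_y}.$$
Then $\Psi$ is within $C(\kappa\log2M+L)/\beta$ of the restricted max-min value.

The function $H$ is affine in each matrix entry, with slope at most $C/L$ in absolute value. The derivatives of $\Psi_y$ in that entry are scaled cumulants of the slope, so the $k$th is bounded by $C\beta^{k-1}/L^k$ for $k\le3$. Under the weights proportional to $e^{\beta\Psi_y}$, the derivative $\Psi'''$ is the sum of the mean of $\Psi_y'''$, of $3\beta\,\mathrm{Cov}(\Psi_y',\Psi_y'')$, and of $\beta^2$ times the third central moment of $\Psi_y'$. Thus $|\Psi'''|\le C\beta^2/L^3$.

Replace the entries one at a time by standard normals. The first two moments match, so Taylor's formula bounds the total change in $\mathbb E\Psi$ by $C\kappa\beta^2/L^2$. With $\beta=L(\log(2M)/M)^{1/3}$, all of these errors are at most $C\varepsilon$. From now on, the entries are standard normal.

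*Step 2: Gaussian comparison.* We use the following inequality of Gordon (1985). Let $X_{ab}$ and $X'_{ab}$ be finite centered Gaussian arrays with equal variances. Suppose that $\mathbb EX_{ab}X_{ab'}\ge\mathbb EX'_{ab}X'_{ab'}$, and that $\mathbb EX_{ab}X_{a'b'}\le\mathbb EX'_{ab}X'_{a'b'}$ for $a\ne a'$. Then, for any constants $t_{ab}$, the variable $\min_a\max_b(t_{ab}+X'_{ab})$ stochastically dominates $\min_a\max_b(t_{ab}+X_{ab})$. Taking finite nets extends this inequality to our compact index sets.

Let $h_j\in\mathbb R^{D_j}$, $g_j\in\mathbb R^L$ and $\zeta_j\in\mathbb R$ be independent standard normals, and define
$$\hat H=H_0+\frac1L\sum_j\sigma_j\big(|Pu_j|\,h_j\cdot y_j-|y_j|\,g_j\cdot Pu_j\big).$$
Take $X=\hat H-H_0$ and $X'=H-H_0+\frac1L\sum_j\sigma_j\zeta_j|Pu_j||y_j|$. At two points $(y,w)$ and $(y',w')$, the covariance of $X'$ exceeds that of $X$ by
$$\frac1{L^2}\sum_j\sigma_j^2\big(|y_j||y_j'|-y_j\cdot y_j'\big)\big(|Pu_j||Pu_j'|-Pu_j\cdot Pu_j'\big).$$
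This quantity is nonnegative, and it vanishes if $y=y'$ or $w=w'$. Apply Gordon's inequality once with $w$ as the outer index, and once to the negatives with $y$ as the outer index. The terms with $\zeta_j$ contribute at most $C\sqrt{\kappa/L}$ in expectation. Since $H$ satisfies the minimax equality, we obtain
$$\mathbb E\min_w\max_y\hat H-C\sqrt{\kappa/L}\ \le\ \mathbb E\max_y\min_wH\ \le\ \mathbb E\max_y\min_w\hat H+C\sqrt{\kappa/L}.\tag{8}$$

*Step 3: Reduction to admissible pairs.* The vectors $y_j$ and $h_j$ define an empirical pair $(Y_j,h_j)$. If $D_j=0$, we use one dummy request that does not enter $\hat H$. Likewise, $w$ and the $g_j$ define an empirical pair $(W,g)$, after padding $g$ with independent normals.

Let $\xi^\kappa=(D-\kappa\lambda)/\sqrt\kappa$. Apply Lemma 9 to these $n+1$ empirical laws. Let $\epsilon$ now denote the sum of their variables $\epsilon$, and let $\chi$ denote $|\xi^\kappa|$ plus the sum of their variables $\chi$. We have $\mathbb E\chi^4\le C$. By Chebyshev's inequality, $D_j\ge\kappa\lambda_j/2$ except with probability $C/\kappa$, so $\mathbb E\epsilon\le CM^{-1/2}$.

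Evaluate $R$ and $\gamma_\bullet$ at $\delta=L/\kappa$ and $\xi=\xi^\kappa$, and let
$$\tilde H=\kappa\Lambda(\langle Y\rangle,\langle W\rangle)+\sqrt\kappa\,R(Y,W).$$
We obtain $\tilde H$ from $\hat H$ by replacing $D_j$ with $\kappa\lambda_j$ in the coefficients of the two Gaussian terms and, for LH, by dropping the empirical mean of $g$. Therefore,
$$\mathbb E\sup_{y,w}|\hat H-\tilde H|\le C\,\mathbb E\big[\chi|D-\kappa\lambda|M^{-1/2}+\sqrt\kappa\,|\langle g\rangle|\big]\le C\sqrt{\kappa/M}.$$
On Gaussian and empirical pairs, $\sqrt\kappa R$ is bounded by $C\chi\kappa M^{-1/2}$, and it is Lipschitz in the profiles with the same constant. By Hoffman's bound,
$$\min_{w}\Lambda(x,w)\le z-\frac{\mathrm{dist}(x,\mathcal X^*)}C,\qquad\max_x\Lambda(x,w)\ge z+\frac{\mathrm{dist}(w,\mathcal W^*)}C.\tag{9}$$

Fix $y$ and a sufficiently large constant $C_1$. Suppose first that $\mathrm{dist}(\langle Y\rangle,\mathcal X^*)\ge C_1\chi M^{-1/2}$. Respond with all $w^l$ equal to a minimizer of $\Lambda(\langle Y\rangle,\cdot)$. By (9), the loss in $\kappa\Lambda$ exceeds $\sqrt\kappa(|R|+|\gamma_\bullet|)$, so that $\tilde H\le\kappa z+\sqrt\kappa\,\gamma_\bullet$.

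Otherwise, use Lemma 9 to replace $Y$ by Gaussian pairs $Y'$ whose mean is the nearest point of $\mathcal X^*$. Take an admissible $W'$ with $R(Y',W')\le\gamma_\bullet$. Use Lemma 9 again to replace $W'$ by an empirical $W$ with the same mean. This mean lies in $\mathcal W^*$, so $\Lambda(\langle Y\rangle,\langle W\rangle)\le z$. The two cases together give
$$\max_y\min_w\tilde H\le\kappa z+\sqrt\kappa\,\gamma_\bullet+C\chi^2\kappa M^{-1/2}\sqrt{\epsilon+\chi M^{-1/2}}.$$
By the Cauchy–Schwarz inequality, the last term has mean at most $C\kappa M^{-3/4}$.

Now exchange the roles of the two players and use the second inequality in (9). The same argument shows that $\min_w\max_y\tilde H$ is at least $\kappa z+\sqrt\kappa\min_W\max_YR$ minus the same error, where $Y$ and $W$ are admissible. Since $\min_W\max_YR\ge\gamma_\bullet$, the two sides of (8) agree up to these errors, and
$$\big|\mathbb E\max_y\min_wH-\kappa z-\sqrt\kappa\,\mathbb E\gamma_\bullet(L/\kappa,\xi^\kappa)\big|\le C\varepsilon.$$

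Finally, $\gamma_\bullet$ is Lipschitz in $\xi$, uniformly in $\delta$. A normalized sum of $\kappa$ independent copies of a bounded centered vector is within Wasserstein distance $C(1+\log\kappa)/\sqrt\kappa$ of the normal law with the same covariance (Zhai, 2018). Replacing $\xi^\kappa$ by a normal vector therefore costs at most $C(1+\log\kappa)\le C\varepsilon$. □

**Proof of Proposition 2** For MC, the result is (3) together with Lemma 10.

For LH, we couple the two schemes request by request. Draw a binomial count $k$, a Latin hypercube count $k'$, and one uniformly random ordering of the samples, all independently. Let $s$ and $s'$ be the indicators of the first $k$ and the first $k'$ samples. With $e=P(s'-s)$, we have
$$s'-q_j\mathbf 1=P(s-q_j\mathbf 1)+e+(k'/L-q_j)\mathbf 1.\tag{10}$$
The first term on the right side turns (3) into $H$. Since $|k'/L-q_j|\le1/L$, the last term changes (3) by at most $C\kappa/L$ in total.

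The vector $e$ is exchangeable and sums to zero, and $\mathbb E|e|^2\le\mathbb E|k-k'|\le C\sqrt L$. For $L\ge2$, it follows that $\mathbb Ee=0$ and $\mathbb Eee^\top=P\,\mathbb E|e|^2/(L-1)$. For $L=1$, we have $e=0$. Hence $\mathbb E|e\cdot u|\le CL^{1/4}$ for $u\in[0,\Theta]^L$.

Let $e_r$ be these vectors for the requests of one product, and let $\iota_r$ be independent random signs. By symmetrization and the contraction principle,
$$\mathbb E\max_{u\in[0,\Theta]^L}\sum_r|e_r\cdot u|\le C\kappa L^{1/4}+C\sqrt L\ \mathbb E\Big|\sum_r\iota_re_r\Big|\le C\big(\kappa L^{1/4}+\sqrt\kappa\,L^{3/4}\big).$$
Dividing by $L$, we see that the middle term of (10) changes $\mathbb EZ$ by at most $C\kappa M^{-3/4}\le C\varepsilon$. Lemma 10 completes the proof. □

## B Appendix: Proof of Proposition 6

Throughout this section, "with high probability" means with probability tending to one. Let $S_j$ be the $L\times D_j$ matrix of Latin hypercube show-ups, and let $\bar S_j$ be this matrix with $q_j$ subtracted from every entry. Since $q_jL$ is an integer, (10) gives $\bar S_j=\sigma_jPG_j+J_j$, where $P$ projects onto $\mathbf 1^\perp$ and $J_j$ has independent columns $e_r$.

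For a sum $J$ of independent centered matrices whose dimensions are $O(\kappa)$, Theorem I of Tropp (2016) bounds $\mathbb E\|J\|_{op}^2$ by
$$C\log\kappa\cdot\max\{\|\mathbb EJJ^\top\|_{op},\|\mathbb EJ^\top J\|_{op}\}+C\log^2\kappa\cdot\mathbb E\max\|\text{summand}\|_{op}^2.$$
For $J_j$, given $D$, the moments computed after (10) show that the first maximum is $O(\sqrt\kappa)$. Hoeffding's inequality gives $\mathbb E\max_r|e_r|^2=O(\sqrt{\kappa\log\kappa})$. Hence $\|J_j\|_{op}=o_P(\sqrt\kappa)$.

Let $\tilde c=A_{IB}^{-1}c_I$, so that $\tilde c_b=\lambda_bq_bx_b^*+\sum_{j\in F}T_{bj}\lambda_jq_j$. Fix $b\in B$. We claim that, with high probability, for every $\alpha\in[-1,1]$ there exists $y\in[0,1]^{D_b}$ with
$$S_by+\sum_{j\in F}T_{bj}S_j\mathbf 1=(\kappa\tilde c_b+\alpha)\mathbf 1.\tag{11}$$
We prove the claim in three steps and then deduce the proposition.

*Step 1: A small average residual.* Let $\mathcal R(y)=\sigma_bG_by+\sum_{j\in F}T_{bj}\sigma_jG_j\mathbf 1$. Mix a maximizer of $\Delta(x_b^*,\nu_b)$ with a small multiple of the constant $x_b^*$. Since $\delta<\delta_{LH}$, we obtain $\eta>0$ and $Y\in[\eta,1-\eta]$ with
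$$\langle Y\rangle=x_b^*,\qquad\langle hY\rangle>0,\qquad\lambda_b\langle hY\rangle^2>\delta(\|Y\|^2+\nu_b).$$

Apply Lemma 10 for MC to the following data. The interval is $[\eta,1-\eta]$ for product $b$, it is $\{1\}$ on $F$, and it is $\{0\}$ for all other products. The polytope consists of the points $(u,\rho)$ with a scalar $\rho\in[-1,1]$, with $u_b\in[-1,1]$, with $u_j=T_{bj}u_b$ on $F$, and with $u_j=0$ otherwise. We take $\Lambda_0=-\lambda_bx_b^*\rho$ and $\Lambda_b=\rho$, and all other $\Lambda_j$ are zero. Then $z=0$ and
$$\max_y\min_wH=-\min_{y\in[\eta,1-\eta]^{D_b}}\Big\{|\mathbf 1\cdot y-\kappa\lambda_bx_b^*|+\frac1L\|\mathcal R(y)\|_1\Big\}.$$
An admissible $W$ has $\langle\rho\rangle=0$, so the payoff $R$ is the term for $b$ in the second sum of (7). For large $\kappa$, our choice of $Y$ makes this term nonnegative against every $W$, by the Cauchy–Schwarz inequality. Lemma 10 thus bounds the mean of the minimum above by $C\varepsilon$. By Markov's inequality, the minimum is at most $\kappa^{0.4}$ with high probability.

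*Step 2: A small Euclidean residual.* Let $\mathcal Y$ be the convex set of $y\in[\eta,1-\eta]^{D_b}$ with $|\mathbf 1\cdot y-\kappa\lambda_bx_b^*|\le\kappa^{0.4}$. For each set $Q$ of at most $\kappa^{0.9}$ samples, let $y^Q\in\mathcal Y$ minimize the $\ell_1$ norm of $\mathcal R(y)$ over the coordinates outside $Q$. We choose $y^Q$ as a function of $D$ and the samples outside $Q$. On the event of Step 1, all of these minima are at most $L\kappa^{0.4}$.

Given $D$ and the samples outside $Q$, the coordinates of $\mathcal R(y^Q)$ in $Q$ are independent, and each is a sum of at most $\kappa\tau$ independent, centered and bounded variables. Let $\Xi_Q$ be the sum of their squares. Then $\mathbb E\exp(\Xi_Q/(C\kappa))\le2^{|Q|}$ for a suitable $C$, and therefore
$$\Pr(\Xi_Q>\kappa^{1.92})\le2^{|Q|}\exp(-\kappa^{0.92}/C).$$
There are $\exp(O(\kappa^{0.9}\log\kappa))$ sets $Q$. With high probability, $\Xi_Q\le\kappa^{1.92}$ for all of them.

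Given $v\in\mathbb R^L$ with $|v|\le1$, let $Q=\{l:|v_l|>\kappa^{-0.45}\}$. Then $|Q|\le\kappa^{0.9}$ and
$$v\cdot\mathcal R(y^Q)\le\kappa^{0.96}+\kappa^{-0.45}L\kappa^{0.4}.$$
The minimax theorem now gives $\min_{y\in\mathcal Y}|\mathcal R(y)|=O(\kappa^{0.96})$ with high probability.

*Step 3: An exact solution.* Let $\mathcal R'(y)=\bar S_by+\sum_{j\in F}T_{bj}\bar S_j\mathbf 1$, which lies in $\mathbf 1^\perp$. At the minimizer $y$ from Step 2, the bound on $\|J_j\|_{op}$ gives $|\mathcal R'(y)|=o_P(\kappa)$. Add a multiple of $\mathbf 1$ to $y$ so that
$$q_b\,\mathbf 1\cdot y+\sum_{j\in F}T_{bj}q_jD_j=\kappa\tilde c_b+\alpha.$$
This multiple is $O_P(\kappa^{-1/2})$, uniformly in $\alpha$. Since $\mathbb E|\bar S_b\mathbf 1|^2\le L\kappa\tau$, we still have $|\mathcal R'(y)|=o_P(\kappa)$. To obtain (11), it suffices to cancel $\mathcal R'(y)$ by a small change of $y$ that preserves its sum.

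We use the following theorem of Litvak et al. (2005). Let an $N\times L$ matrix have independent entries with a fixed symmetric subgaussian law of variance at least one, and let $N/L$ be bounded and at least a constant greater than one. Then there exists $c_1>0$ such that, with high probability, the image of every $v\in\mathbb R^L$ has $\ell_1$ norm at least $c_1N|v|$.

Split the columns of $G_b$ into $N=\lfloor D_b/2\rfloor$ pairs, and apply this theorem to the transpose of the matrix of their differences. The condition on $N/L$ holds with high probability, because $\delta<\delta_{LH}\le\lambda_b/2$. Let $\mathcal Z=\{y':\|y'\|_\infty\le1,\ \mathbf 1\cdot y'=0\}$. Choose opposite signs within each pair and use the bound on $J_b$. For some $c_2>0$, we obtain with high probability
$$\max_{y'\in\mathcal Z}v\cdot\bar S_by'\ge c_2\kappa|v|\qquad\text{for all }v\in\mathbf 1^\perp.$$
The convex set $\bar S_b\mathcal Z$ therefore contains the ball of radius $c_2\kappa$ in $\mathbf 1^\perp$. Hence we can cancel $\mathcal R'(y)$ by a change that sums to zero and has entries $o_P(1)$. The margin $\eta$ keeps the result in $[0,1]^{D_b}$, which proves the claim.

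To finish, let $\hat c$ be any capacity vector in a sufficiently small fixed neighborhood of $\kappa c$. Accept all requests for products in $F$, reject all requests for products outside $B\cup F$, and use (11) for each $b\in B$ with $\alpha=(A_{IB}^{-1}(\hat c-\kappa c)_I)_b$. Multiplying these equations by $A_{IB}$ shows that every leg $i\in I$ carries exactly $\hat c_i$ in every sample.

By Hoeffding's inequality, with high probability the number of show-ups of each $j\in F$ is within $\kappa^{2/3}$ of $\kappa\lambda_jq_j$ in all samples. By (11), the number for each $b\in B$ is then $\kappa\lambda_bq_bx_b^*+O(\kappa^{2/3})$. The legs outside $I$ therefore have slack, and no reservation is denied.

Averaging (11) over the samples and using $f_b=q_ba_b\cdot\mu$, we find that the profit of this solution is
$$\mu\cdot\hat c+\sum_jD_j(f_j-q_ja_j\cdot\mu)^+.$$
By weak duality, this expression is an upper bound on the value of the partially randomized program. By Jensen's inequality, that value is an upper bound on the value of (1). All three quantities are therefore equal.

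The equality holds throughout a neighborhood of $\kappa c$, so the value of (1) is differentiable in the capacities there, with gradient $\mu$. Every bid price vector of (1) is a supergradient of this value, and hence equals $\mu$. □
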